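# The Minimax Regret of Logistic Regression with Exchangeable Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider logistic regression with $d$ binary features whose weights are random and exchangeable, so that the label probability depends only on the number of active features. Shamir and Szpankowski introduced this model. They treated its $d$ label probabilities as free parameters and obtained the regret $(d/2)\log(T/d)+O(d)$ over $T$ rounds. We show that these probabilities are far from free. The minimax regret of the exchangeable model is $(d/2)\log(T/d^3)+O(d\log\log d)$ for $d\le T^{1/3}$. For all larger $d$ it is $T^{1/3}$, up to a factor polylogarithmic in $d$. Thus exchangeability alone yields the saving previously obtained by assuming monotone label probabilities. The lower bounds hold for i.i.d. weights and a known link. The upper bounds allow unbounded dependent weights, an unknown link, and adversarial features and labels. With three or more labels the regret saturates at $T^{1/2}$ instead, again up to logarithms. The main tool is a new inequality for the densities of a halfspace on the layers of the Boolean cube.**

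## I. Introduction

In online logistic regression a learner sees a feature vector, assigns probabilities to the possible labels, and pays the logarithmic loss of the label that occurs. Its *regret* is the excess loss over the best member of a comparison class. The minimax regret measures how much there is to learn in that class, and a basic question is how it depends on the number of features $d$.

Shamir and Szpankowski [25] proposed a model for social networks and other graphs. The features are binary and indicate which friends are present. The weights, which represent the influence of these friends, are exchangeable random variables, for example i.i.d. ones. The probability of a positive label is then a function $\theta_k$ of the number $k$ of active features, called the *degree*. In [25] the likelihood is maximized over all $(\theta_1,\dots,\theta_d)\in[0,1]^d$, which gives the worst case regret

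$$\frac d2\log\frac Td+\frac d2\log\frac\pi2+o(d),\qquad d=o(\sqrt T).\tag{1}$$

Under the further assumption that $\theta_k$ is monotone in $k$, and for $d=o(\log T/\log\log T)$, the leading term drops to $(d/2)\log(T/d^3)$.

Passing from the weights to free parameters is a relaxation, so for exchangeable weights (1) is only an upper bound. Once $d\ge T$, the relaxed model cannot be learned at all. In this paper we determine how large the set of sequences produced by exchangeable weights really is, and what it costs to compete with it.

In Theorem 1 we prove lower bounds for i.i.d. weights. Theorem 2, our main result, matches them for arbitrary exchangeable weights. The regret is

$$\frac d2\log\frac T{d^3}+O(d\log\log d)\quad\text{for } d\le T^{1/3},\qquad T^{1/3}(\log d)^{O(1)}\quad\text{for } d\ge T^{1/3}.$$

In particular, the regret is $T^{1/3+o(1)}$ when $d$ is any power of $T$ above $T^{1/3}$, and it remains sublinear when $\log d=o(T^{1/12})$.

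These are the rates of a monotone class, but the sequences $\theta_k$ need not be monotone or even of bounded variation. For the simple random walk $S_k$, the sequence $P(S_k>0)$, $k\le d$, has total variation of order $\sqrt d$. Theorem 3 shows that the variation is nevertheless polylogarithmic, uniformly over all weight distributions, if the increments are added with random signs. Corollary 1 draws a consequence for threshold circuits. Theorem 4 shows that the exponent $1/3$ becomes $1/2$ for non-binary labels.

We briefly review related work in information theory. For known features, the minimax regret is the logarithm of the Shtarkov sum [26]. The term $(d/2)\log(T/d^3)$ and the threshold $T^{1/3}$ appear in the compression of monotone distributions [23]. Online isotonic regression has regret $O(T^{1/3}\log^{2/3}T)$ [16]. Both results rely on monotonicity. General regret bounds in terms of metric entropy are given in [3], [4], [14]. To our knowledge the entropy of the exchangeable class has not been estimated before, and most of our work goes into this estimate.

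In the machine learning literature, regret against a fixed weight vector was studied in [11], [15], [24], with precise asymptotics in [13]. Unbounded weights were treated in [9], [10], [20], and the worst case fixed design regret is of order $d\log(eT/d)$ for $d\le T$ [5]. Our comparator is instead an unknown *distribution* of weights, as in the mixed logit model [18], so these results do not apply.

Section II defines the model, Section III states the results, and Section IV contains the longer proofs.

## II. Problem Formulation and Notation

Logarithms are natural, and

$$L:=\log(d+2).$$

The letters $C,c$ denote positive absolute constants that may change from line to line.

In round $t$ the feature vector $\mathbf x_t\in\{0,1\}^d$ has degree $|\mathbf x_t|\in\{1,\dots,d\}$, and the label is $y_t\in\{-1,1\}$. Let $F$ be a continuous distribution function, such as the logistic or the Gaussian one. A comparator draws a fresh weight vector $\mathbf w$ in each round from a fixed exchangeable law. With $S_k=w_1+\dots+w_k$, it gives a positive label at degree $k$ the probability

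$$\theta_k=\mathbf E[F(S_k)].\tag{2}$$

Assumption (D) of [25] asks only that all sums of $k$ weights have the same law. It yields the same sequences (2), because such weights can be permuted at random.

Let $\mathcal I_d$ be the closure of the set of vectors $(\theta_1,\dots,\theta_d)$ in (2) that arise from **i.i.d.** weights, for the given $F$. Taking the closure does not affect the regrets defined below.

For upper bounds we use a larger class. Call a random vector $(b,w_1,\dots,w_d)$ *exchangeable* if its law is invariant under permutations of the $w_i$. Its *profile* is

$$\theta_k=P(S_k>b),\qquad 0\le k\le d.\tag{3}$$

Let $\mathcal E_d$ be the set of all resulting vectors $(\theta_1,\dots,\theta_d)$. Taking $b\sim F$ independent of the weights recovers (2). Hence $\mathcal E_d$ covers all links at once, and $\mathcal I_d\subseteq\mathcal E_d$.

Given $b$ and the multiset of weights, the weights appear in uniformly random order. We call this the *pure case*, and we then speak of $d$ items with fixed weights. In the pure case, $\theta_k$ is the fraction of the $k$th layer of the Boolean cube that lies in a halfspace. There are finitely many pure profiles, and $\mathcal E_d$ is their convex hull. It is therefore compact and convex, contains all constant sequences in $[0,1]$, and is invariant under $\theta\mapsto1-\theta$.

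Write $P_\theta(y^T|\mathbf x^T)$ for the product of the label probabilities. For a class $\Theta$ define

$$\bar R_T(\Theta)=\max_{\mathbf x^T}\inf_Q\sup_{\theta\in\Theta}D\big(P_\theta(\cdot|\mathbf x^T)\,\|\,Q\big),$$

$$r_T^*(\Theta)=\max_{\mathbf x^T}\ \log\sum_{y^T}\sup_{\theta\in\Theta}P_\theta(y^T|\mathbf x^T),$$

$$r_T^{\rm seq}(\Theta)=\inf_Q\max_{\mathbf x^T,y^T}\ \log\frac{\sup_{\theta\in\Theta}P_\theta(y^T|\mathbf x^T)}{\prod_tQ(y_t|\mathbf x^t,y^{t-1})}.$$

The first is the average minimax redundancy. The second is the worst case maximal minimax regret of [25]. In the third, the learner does not know future features. We have $\bar R_T\le r_T^*\le r_T^{\rm seq}$. Moreover, $\bar R_T(\Theta)$ is at least the mutual information $I(\theta;Y^T)$, for any features and any prior on $\Theta$ [7].

## III. Main Results

### A. Lower Bound

**Theorem 1.** *For every link $F$,*

$$\operatorname{vol}(\mathcal I_d)\ge\binom{d(d+1)/2}{d}^{-1}\ge(ed)^{-d}.\tag{4}$$

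*Furthermore:*

*(i) $\bar R_T(\mathcal I_d)\ge\frac d2\log\frac{T}{\pi e^3d^3}$ for $d\le T$;*

*(ii) $\bar R_T(\mathcal I_d)\ge cT^{1/3}$ for $d\ge T^{1/3}$;*

*(iii) $\bar R_T(\mathcal I_d)\ge T/3$ for $d\ge10\cdot100^T$.*

*Proof:* Let $J_i$ be i.i.d. on $\{1,\dots,d+1\}$ with probabilities $p_j$, and put $w_i=\lambda(2-J_i-\frac1{2d})$. For $1\le k\le d$ the sum $S_k$ is never zero. As $\lambda\to\infty$, (2) tends to

$$\theta_k=P\Big(\sum_{i\le k}(J_i-1)\le k-1\Big).$$

This is a polynomial in $p_1,\dots,p_k$. We have $\theta_1=p_1$, and for $k\ge2$ the variable $p_k$ occurs only in the term $kp_1^{k-1}p_k$. So for $p_1>0$ the map $(p_1,\dots,p_d)\mapsto\theta$ is triangular and injective. Its Jacobian is $d!\,p_1^M$, where $M=d(d-1)/2$. Integrating over the simplex gives $d!M!/(M+d)!$, which proves (4).

For (i), use each degree at least $n=\lfloor T/d\rfloor$ times and take $\theta$ uniform on $\mathcal I_d$. The empirical frequency estimates each $\theta_k$ with mean squared error at most $1/(4n)$. The Gaussian law maximizes differential entropy for a given second moment, so

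$$I(\theta;Y^T)\ge-d\log(ed)-\frac d2\log\frac{\pi e}{2n}.$$

Now use $2n\ge T/d$.

For (ii), apply (i) to the degrees up to $\lfloor T^{1/3}/5\rfloor$, noting that $\pi e^3<64$. If $T<125$, the constant profiles $0$ and $1$ give the bound $\log2$.

For (iii), take independent uniform signs $\sigma_1,\dots,\sigma_T$. Let a weight equal $\lambda\sigma_s(d+1)^s$ with probability $100^{-s}$, for $1\le s\le T$, and let it be zero otherwise. In round $s$ use degree $10\cdot100^s$. With probability at least $1-e^{-10}-10/99>0.89$, the highest level present is $s$, and then the sum has sign $\sigma_s$. Let $\lambda\to\infty$. Fano's inequality for each sign gives $I\ge T(\log2-h(0.11))\ge T/3$, where $h$ is the binary entropy. ∎

### B. Regret for Binary Labels

Our main result matches Theorem 1 for the largest class and the strongest notion of regret.

**Theorem 2.** *Let $\mathcal I_d\subseteq\Theta\subseteq\mathcal E_d$, and let $r_T$ be any of $\bar R_T(\Theta)$, $r_T^*(\Theta)$ and $r_T^{\rm seq}(\Theta)$. If $d\le T^{1/3}$, then*

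$$\frac d2\log\frac T{d^3}-Cd\ \le\ r_T\ \le\ \frac d2\log\frac T{d^3}+Cd\log(2L).\tag{5}$$

*If $d\ge T^{1/3}$, then*

$$cT^{1/3}\le r_T\le CT^{1/3}L^8.\tag{6}$$

For growing $d\le T^{1/3}$, the relaxation (1) therefore overstates the regret by $(1+o(1))\,d\log d$. We have not optimized the exponent $8$. By Theorem 1(iii), it cannot be smaller than $2/3$.

### C. Variation and Entropy of the Label Probabilities

For a monotone sequence in $[0,1]$, increments over disjoint intervals sum to at most one in absolute value, whatever signs are attached to them. Profiles have almost the same property for random signs.

Let $\Phi_d=\{(\arcsin\sqrt{\theta_k})_{k=1}^d:\theta\in\mathcal E_d\}$. Let $H(\varepsilon)$ be the logarithm of the least number of sup-norm balls of radius $\varepsilon$ that cover $\Phi_d$.

**Theorem 3.** *(i) Let $[k_s,k_s']\subseteq[1,d]$ be intervals with integer endpoints and disjoint interiors. Let $g_s\in[-1,1]$ be independent random variables of mean zero. Then*

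$$\mathbf E\sup_{\theta\in\mathcal E_d}\Big|\sum_sg_s(\theta_{k_s'}-\theta_{k_s})\Big|\le CL^{11/2}.\tag{7}$$

*(ii) For every $\varepsilon>0$,*

$$H(\varepsilon)\le CL^{23/2}/\varepsilon.\tag{8}$$

Taking $\varepsilon=CL^{23/2}/d$ in (8) and comparing with (4), we find that both $\mathcal I_d$ and $\mathcal E_d$ have volume $d^{-d(1+o(1))}$. The monotone sequences have volume $1/d!$, which is of the same form.

**Corollary 1.** *For all but an $o(1)$ fraction of the symmetric functions $f:\{0,1\}^d\to\{-1,1\}$, the following holds. If $\chi_j$ are indicators of arbitrary halfspaces and $f(\mathbf x)\sum_ja_j\chi_j(\mathbf x)\ge1$ for all $\mathbf x$, then $\sum_j|a_j|\ge d/L^6$.*

This is optimal up to the logarithmic factor, since thresholds on $|\mathbf x|$ represent every symmetric function with total weight at most $2d+1$.

*Proof:* Let the values $f_k$ on the layers be independent uniform signs. Averaging over layers gives $f_k\psi_k\ge1$, where $\psi=\sum_ja_j\theta^{(j)}$ is a combination of pure profiles. Put $g_s=(f_{2s}-f_{2s-1})/2$. With probability tending to one,

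$$\sum_sg_s(\psi_{2s}-\psi_{2s-1})\ge2\,\#\{s:g_s\ne0\}\ge d/4.$$

By Markov's inequality, the supremum in (7) is at most $L^6/4$ with probability tending to one. ∎

### D. Regret for Non-binary Labels

For $m$ labels, the weights and the offset $b$ take values in $\mathbb R^m$, and are exchangeable as before. The label at degree $k$ is the first index of a largest coordinate of $b+S_k$. Let $\mathcal E_{d,m}$ be the resulting class of label distributions. Independent Gumbel offsets give the softmax function. Let $\mathcal I_{d,m}\subseteq\mathcal E_{d,m}$ be the closure of the softmax class with i.i.d. weight vectors.

**Theorem 4.** *Let $m\ge3$, $d\ge\sqrt T$ and $\mathcal I_{d,m}\subseteq\Theta\subseteq\mathcal E_{d,m}$. Each of the three regrets satisfies*

$$c\sqrt T\le r_T\le C_m\sqrt T\,L^4,$$

*where $C_m$ depends only on $m$.*

## IV. Analysis

We first express the increments of a profile through convolutions, which yields (7). A maximal inequality then sharpens (7) near probabilities $0$ and $1$, which yields (8). Finally we construct the predictors.

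### A. Proof of Theorem 3(i)

The first lemma is an $\ell_2$ counterpart of O'Neil's bound on the number of cube edges cut by a hyperplane [19].

**Lemma 1.** *Consider the pure case with $n\le d$ items.*

*(a) Let $e_k$ be the probability that exactly one of $S_k,S_{k+1}$ exceeds $b$. Then $\sum_ke_k^2\le CL$.*

*(b) Let $\rho>0$, and suppose that $r$ items have $|w|\ge\rho$. For every real $z$,*

$$\Big(\sum_{k=0}^nP(z<S_k\le z+\rho)^2\Big)^{1/2}\le C\sqrt L\,\frac{n+1}{r+1}.$$

*Proof:* (a) Suppose that $p$ items are nonnegative and $q$ are negative. Let $f(i,j)$ be the probability that a uniform set of $i$ nonnegative and $j$ negative items has sum above $b$. This function is nondecreasing in $i$ and nonincreasing in $j$.

The random order defines a lattice path from $(0,0)$ to $(p,q)$. For a grid edge $\omega$, let $\mu(\omega)$ be the probability that the path uses it. Let $\delta(\omega)$ be the absolute difference of $f$ at its ends. Along a given edge the indicator of $S_k>b$ can change in only one direction. Hence $e_k=\sum\mu(\omega)\delta(\omega)$, where the sum runs over the edges between antidiagonals $k$ and $k+1$.

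These edges form a zigzag along which $f$ is monotone, so their $\delta$'s sum to at most one. By the Cauchy–Schwarz inequality,

$$\sum_ke_k^2\le\sum_\omega\mu(\omega)^2\delta(\omega).$$

Generate the order by independent uniform arrival times, and condition on the $(i+1)$st arrival time of a nonnegative item. This shows that the edge from $(i,j)$ to $(i+1,j)$ satisfies

$$\mu(\omega)\le\max_t\binom qjt^j(1-t)^{q-j}\le\frac C{\sqrt{1+\min(j,q-j)}}.$$

For fixed $j$, the $\delta$'s of these edges sum to at most one. So the edges in this direction contribute at most $CL$. The same argument applies to the other direction.

(b) The case $r=0$ is trivial. Otherwise let $u(k)=P(z<S_k\le z+\rho)$. If a set has sum in $(z,z+\rho]$, then changing the membership of any of the $r$ large items moves the sum out of this interval. Counting the cube edges so obtained gives

$$r\,u(k)\le(n-k)e_k'+ke_{k-1}',$$

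where $e_k'$ is the sum of the quantities $e_k$ for the thresholds $z$ and $z+\rho$. Now apply (a). ∎

For nonnegative vectors $u,v$ supported on $\{0,\dots,d\}$ put

$$N(u,v)=\|u\|_1\|v\|_2+\|u\|_2\|v\|_1.$$

For $g$ supported on $\{0,\dots,d\}$ define

$$\kappa(g)=\sup_{u,v\ne0}\frac{|\langle g,u*v\rangle|}{N(u,v)},$$

where the supremum is over such vectors and $*$ is convolution on $\mathbb Z$. Note that $\|g\|_\infty\le2\kappa(g)$.

The next proof uses Maurey's empirical method, as in the study of restricted isometries [17], [22].

**Lemma 2.** *If $g(0),\dots,g(d)\in[-1,1]$ are independent and have mean zero, then $\mathbf E\kappa(g)\le CL^2$.*

*Proof:* Let $U_s=\{u\ge0:\|u\|_2\le1,\ \|u\|_1\le s\}$. Let $\mathcal V$ be the union of the sets $\{u*v/s:u,v\in U_s\}$ over the powers of two $2\le s\le4\sqrt{d+1}$. Normalizing $\|u\|_2=\|v\|_2=1$ shows that

$$\kappa(g)\le2\sup_{z\in\mathcal V}|\langle g,z\rangle|.$$

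The set $\mathcal V$ contains zero and lies in the Euclidean unit ball.

Fix $1/(d+1)\le\varepsilon\le1$ and $u\in U_s$. The vector $u/s$ is the mean of a random vector that is either a coordinate vector or zero. Average $M=\lceil CL/\varepsilon^2\rceil$ independent copies. All the Fourier transforms involved are $d$-Lipschitz. Hoeffding's inequality on a grid of $O(d/\varepsilon)$ frequencies therefore shows that some such average has Fourier transform uniformly within $\varepsilon/4$ of $\hat u/s$.

There are at most $(d+2)^M$ averages. So $U_s$ splits into $\exp(CL^2/\varepsilon^2)$ classes, within each of which $\|\hat u-\hat u'\|_\infty\le\varepsilon s/2$. By Parseval's identity,

$$\|u*v-u'*v'\|_2\le\|\hat u-\hat u'\|_\infty\|v\|_2+\|u'\|_2\|\hat v-\hat v'\|_\infty.$$

Hence $\mathcal V$ has Euclidean $\varepsilon$-entropy at most $CL^2/\varepsilon^2$. Dudley's entropy integral, truncated at $1/(d+1)$ using $\|g\|_2\le\sqrt{d+1}$, gives

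$$\mathbf E\kappa(g)\le C+C\int_{1/(d+1)}^1\frac L\varepsilon\,d\varepsilon\le CL^2.\qquad∎$$

A *threshold relation* between two finite sets is a set of pairs of the form $\{(X,Y):f(X)>f'(Y)\}$, with real functions $f,f'$. Since the sets are finite, weak inequalities define such relations too. The next lemma uses the decomposition of Christ and Kiselev [6].

**Lemma 3.** *Let $(u_X)$ and $(v_Y)$ be finite families of nonnegative vectors on $\{0,\dots,d\}$, with sums $u$ and $v$. If $R$ is an intersection of $r$ threshold relations, then*

$$\Big|\sum_{(X,Y)\in R}\langle g,u_X*v_Y\rangle\Big|\le4^r\kappa(g)N(u,v).$$

*Proof:* We use induction on $r$. The case $r=0$ is the definition of $\kappa$. Let $R=R'\cap\{f(X)>f'(Y)\}$, and discard zero vectors.

List all the $X$'s and $Y$'s in increasing order of their values under $f$ and $f'$, with the $X$'s first in case of a tie. Assign to them consecutive subintervals $I_X,I_Y$ of $[0,1]$, of lengths $\|u_X\|_1/(2\|u\|_1)$ and $\|v_Y\|_1/(2\|v\|_1)$. For an interval $J$ put

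$$u_X^J=\frac{|I_X\cap J|}{|I_X|}\,u_X,\qquad u^J=\sum_Xu_X^J,$$

and define $v_Y^J,v^J$ similarly.

Let $J^-,J^+$ be the left and right halves of $J$. Up to a null set, the triangle $\{s<t\}\subset[0,1]^2$ is the disjoint union of the squares $J^-\times J^+$ over all dyadic intervals $J$. So the sum in the lemma equals

$$\sum_J\sum_{(X,Y)\in R'}\langle g,u_X^{J^+}*v_Y^{J^-}\rangle.$$

By induction its absolute value is at most $4^{r-1}\kappa(g)\sum_JN(u^{J^+},v^{J^-})$.

If $|J|=2^{-\ell}$, then $\|u^{J^+}\|_1\le2^{-\ell}\|u\|_1$. The vectors $v^{J^-}$ at this level are nonnegative and sum to at most $v$, so

$$\sum_{|J|=2^{-\ell}}\|v^{J^-}\|_2\le2^{\ell/2}\Big(\sum_{|J|=2^{-\ell}}\|v^{J^-}\|_2^2\Big)^{1/2}\le2^{\ell/2}\|v\|_2.$$

The same estimates hold with the roles of $u$ and $v$ exchanged. Thus level $\ell$ contributes at most $2^{-\ell/2}N(u,v)$, and $\sum_{\ell\ge0}2^{-\ell/2}<4$. ∎

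Define the hitting probability

$$\eta(k,k')=P\Big(\max_{k\le i\le k'}S_i>b\Big).$$

**Lemma 4.** *Let $(b,w_1,\dots,w_n)$ be exchangeable, with $n\le d$, and put $D_k=\theta_{k+1}-\theta_k$. For every $g$,*

$$\Big|\sum_{k=0}^{n-1}g(k)D_k\Big|\le CL^{5/2}\kappa(g)\,\eta(0,n).$$

*Proof:* We first show that for integers $s\ge0$ with $s+n\le d$,

$$\Big|\sum_{k=0}^{n-1}g(s+k)D_k\Big|\le CL^{5/2}\kappa(g).\tag{9}$$

It suffices to treat the pure case. For a set $X$ of items, let $w(X)$ be its total weight and let $\chi(X)=\mathbf 1\{w(X)>b\}$.

Fix $a,a'\ge0$ with $a+a'=n-1$. Choose a uniform item $p$, and split the other items uniformly into parts $B,B'$ of sizes $a,a'$. For $i\le a$ and $j\le a'$,

$$D_{i+j}=\mathbf E\sum_{\substack{X\subseteq B\\|X|=i}}\ \sum_{\substack{Y\subseteq B'\\|Y|=j}}\frac{\chi(X\cup Y\cup\{p\})-\chi(X\cup Y)}{\binom ai\binom{a'}j}.\tag{10}$$

Let $\alpha_i,\alpha_j'\in[0,1]$ satisfy $\sum_i\alpha_i\le\Lambda$ and $\sum_j\alpha_j'\le\Lambda$. We claim that

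$$\Big|\sum_{i\le a,\,j\le a'}g(s+i+j)\,\alpha_i\alpha_j'D_{i+j}\Big|\le CL^{3/2}\Lambda\,\kappa(g).\tag{11}$$

Fix $p,B,B'$, and put $\rho=|w_p|$. If $\rho=0$, the numerator in (10) vanishes. Otherwise it equals $\operatorname{sign}(w_p)$ times the indicator of

$$\beta<w(X)+w(Y)\le\beta+\rho,\tag{12}$$

where $\beta=\min(b,b-w_p)$. This is an intersection of two threshold relations. Let $u_X$ be the point mass $\alpha_{|X|}/\binom a{|X|}$ at $s+|X|$. Let $v_Y$ be the point mass $\alpha'_{|Y|}/\binom{a'}{|Y|}$ at $|Y|$.

For an integer $z$, let $u^z$ be the sum of the $u_X$ with $w(X)\in(z\rho,(z+1)\rho]$. For these $X$, condition (12) forces

$$w(Y)\in(\beta-(z+1)\rho,\ \beta-(z-1)\rho].$$

Let $v^z$ be the sum of the $v_Y$ over all $Y$ with weight in this interval. Then $\sum_z\|u^z\|_1\le\Lambda$ and $\sum_z\|v^z\|_1\le2\Lambda$.

Let $R,R'$ count the items with $|w|\ge\rho$ in $B,B'$. Lemma 1(b) gives

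$$\|u^z\|_2\le C\sqrt L\,\frac{a+1}{R+1},\qquad\|v^z\|_2\le C\sqrt L\,\frac{a'+1}{R'+1}.$$

Apply Lemma 3 for each $z$ and add the results. The contribution of $(p,B,B')$ to (11) is at most

$$C\sqrt L\,\Lambda\,\kappa(g)\Big(\frac{a+1}{R+1}+\frac{a'+1}{R'+1}\Big).$$

Let $r_p=R+R'$. Given $p$, the variable $R$ is hypergeometric, and Vandermonde's identity gives

$$\mathbf E\Big[\frac{a+1}{R+1}\,\Big|\,p\Big]=\frac{a+1}{r_p+1}\sum_{\ell\ge0}\frac{\binom{r_p+1}{\ell+1}\binom{n-1-r_p}{a-\ell}}{\binom{n-1}a}\le\frac n{r_p+1}.$$

The same bound holds for $R'$. The number $r_p+1$ is at least the rank of $p$ in decreasing order of $|w|$. So the average of $n/(r_p+1)$ over $p$ is at most $\sum_{i\le n}1/i\le2L$. This proves (11).

For each $k$, exactly $(k+1)(n-k)$ triples $(a,i,j)$ have $i+j=k$. Also

$$\frac1{(k+1)(n-k)}=\frac1{n+1}\int_0^1(t^k+t^{n-1-k})\,dt.$$

Therefore the sum in (9) equals

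$$\frac1{n+1}\sum_{a=0}^{n-1}\int_0^1\sum_{i\le a,\,j\le a'}g(s+i+j)\big(t^it^j+t^{a-i}t^{a'-j}\big)D_{i+j}\,dt.$$

Apply (11) with $\Lambda=\sum_{i<n}t^i$, whose integral is at most $2L$. This proves (9).

Finally, let $\tau$ be the first $k\in\{0,\dots,n\}$ with $S_k>b$. The sum in the lemma is the expectation of

$$\sum_kg(k)\big(\mathbf 1\{S_{k+1}>b\}-\mathbf 1\{S_k>b\}\big),$$

which vanishes if there is no such $\tau$. Otherwise the terms with $k<\tau$ contribute at most $\|g\|_\infty$ in absolute value. Given $\tau$, $b$ and $w_1,\dots,w_\tau$, the remaining weights are exchangeable. So (9), with $s=\tau$ and threshold $b-S_\tau$, bounds the conditional expectation of the other terms. ∎

We now prove a stronger form of (7). Suppose that all the intervals $[k_s,k_s']$ lie in $[k,k']$. Then

$$\mathbf E\sup\Big|\sum_sg_s(\theta_{k_s'}-\theta_{k_s})\Big|\le CL^{11/2}\,\bar\eta,\tag{13}$$

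where the supremum is over exchangeable laws with $\eta(k,k')\le\bar\eta$.

Split each interval into dyadic intervals $[jh,(j+1)h]$, using at most two of each length $h\in\{1,2,4,\dots\}$. Sort the pieces into $O(L)$ families. Within a family the pieces have a common length $h$ and come from different $s$, so their coefficients are independent.

Observe the walk only at the multiples of $h$ in $[k,k']$, and subtract its first observed value from $b$. The steps of this walk are block sums of weights, so they are exchangeable. Its hitting probability is at most $\bar\eta$. By Lemmas 4 and 2, each family contributes at most $CL^{9/2}\bar\eta$. This proves (13), and $\bar\eta=1$ gives (7). ∎

### B. Proof of Theorem 3(ii)

To use (13), we must bound the hitting probability by the values of the profile. The following maximal inequality does this on short intervals, with no moment or symmetry assumption. Its last step is a local tail bound in the spirit of [8]. We use the fact that the Hoeffding and Bernstein inequalities remain valid for sampling without replacement [12, Theorem 4].

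**Lemma 5.** *There is $c_0>0$ such that, if $0\le k'-k\le c_0L^{-3}\min(k,d-k')$, then every exchangeable law satisfies*

$$\eta(k,k')\le C(\theta_k+\theta_{k'}+d^{-2}).$$

*Proof:* Put $h=k'-k$ and $\nu=\min(k,d-k')$. We may assume $h\ge1$. Condition on $b$, on the first $k-\nu$ weights, and on the multiset of the next $n=2\nu+h$ weights. This reduces the claim to the pure case with $n$ items, $k=\nu$ and $k'=\nu+h$. Call the first $\nu$ positions the prefix, the next $h$ the window, and the last $\nu$ the suffix.

Let $\ell=\lceil C_0L^3\rceil$. We choose $C_0$ large and then $c_0$ small. In particular $h\ell\le\nu/8$. Call the $\ell$ largest and the $\ell$ smallest items *extreme*. Let $E$ be the hitting event, and let $G$ be the event that the window contains no extreme item.

*Step 1: $P(E)\le2P(E\cap G)$.* Swap each large extreme item of the window, in turn, with a uniform non-extreme item of the prefix. Swap each small extreme item of the window with a uniform non-extreme item of the suffix. No partial sum decreases, so this maps $E$ into $E\cap G$. Each swap has at least $\nu/2$ choices.

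Given the final order, the initial order is determined by the set of moved extreme items and their former positions. The probability of any final order is therefore at most

$$\frac1{n!}\sum_s\binom{2\ell}s\Big(\frac{2h}\nu\Big)^s\le\frac{e^{4h\ell/\nu}}{n!}\le\frac2{n!}.$$

*Step 2: the walk is nearly linear in the window.* Let $\rho_j$ be the difference between the $j$th largest and the $j$th smallest weight. Choose $j\in[\ell,n/2]$ to maximize $j\rho_j^2$, and put

$$V=\sqrt j\,\rho_j,\qquad\Delta=V/\sqrt L.$$

Clip all weights to the interval between the $\ell$th smallest and the $\ell$th largest. The clipped weights have range $\rho_\ell\le V/\sqrt\ell$. Their squared deviations from a median sum to at most

$$\sum_{i\le n/2}\rho_{\max(i,\ell)}^2\le\sum_{i\le n/2}V^2/i\le2V^2L.$$

Let $\mu$ be their mean. Apply Bernstein's inequality and a union bound over $t\le h$. Outside an event of probability $d^{-2}$, the sum of the first $t$ clipped weights in the window differs from $t\mu$, for every $t\le h$, by at most

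$$CVL\big(\sqrt{h/n}+1/\sqrt\ell\big)\le\Delta/2.$$

On $G$, clipping does not change the window. Since $t\mu\le\max(0,h\mu)$, we obtain

$$P(E\cap G)\le P(S_k>b-\Delta)+P(S_{k'}>b-\Delta)+d^{-2}.$$

*Step 3: shifting the threshold by $\Delta$ costs a constant factor.* Let $i\in\{k,k'\}$, so that $p=i/n\in[1/3,2/3]$. Let $X$ and $Y$ count how many of the $j$ largest and of the $j$ smallest items occupy the first $i$ positions. Outside an event of probability $4d^{-2}$, both are within $\sqrt{jL}$ of $pj$. Call such values $(x,y)$ typical.

The joint law $q$ of $(X,Y)$ satisfies

$$q(x,y)=\frac{(x+1)(j-y+1)}{(j-x)\,y}\ q(x+1,y-1).$$

Put $r=\lceil\sqrt{j/L}\rceil$. Start at a typical pair and apply this identity $r$ times. As $j\ge C_0L$, each factor is $1+O(\sqrt{L/j})$. Hence $q(x,y)\le Cq(x+r,y-r)$.

Take a uniform $i$-set with counts $(x,y)$. Remove $r$ uniformly chosen members that are among the $j$ smallest items, and add $r$ uniformly chosen nonmembers from the $j$ largest. The result is a uniform $i$-set with counts $(x+r,y-r)$, and the sum has grown by at least $r\rho_j\ge\Delta$. Summing over typical pairs gives

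$$P(S_i>b-\Delta)\le C\theta_i+4d^{-2}.$$

The three steps together prove the lemma. ∎

A class $\Phi\subseteq[0,\pi/2]^d$ is said to *$\gamma$-shatter* a set $K$ of coordinates if there are levels $s_k$ with the following property. For every choice of signs $\sigma_k$, some $\phi\in\Phi$ has $\sigma_k(\phi_k-s_k)\ge\gamma$ for all $k\in K$. Let $\operatorname{fat}(\gamma)$ be the largest size of such a set. By [1, Lemma 3.5], for $\varepsilon\le1$ the sup-norm entropy of $\Phi$ at radius $\varepsilon$ is at most

$$C\big(1+\operatorname{fat}(\varepsilon/4)\big)\log^2(2d/\varepsilon).\tag{14}$$

As in [2], we bound shattering by a discrepancy estimate, which here is (13). We show that $\Phi_d$ satisfies

$$\operatorname{fat}(\gamma)\le CL^{19/2}/\gamma.\tag{15}$$

This is trivial for $\gamma<1/d$. So let $\gamma\ge1/d$, and let $K$ be shattered with levels $s_k\in[\gamma,\pi/2-\gamma]$. The projection of $\mathcal E_d$ on $K$ contains the box

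$$\prod_{k\in K}\big[\sin^2(s_k-\gamma),\ \sin^2(s_k+\gamma)\big].\tag{16}$$

Indeed, the projection is compact and convex. A linear functional cannot separate it from a point of the box, because shattering supplies a profile that matches the signs of the functional.

Partition $\{1,\dots,d\}$ into $O(L^4)$ intervals satisfying the hypothesis of Lemma 5. To do so, cut each dyadic range of $\min(k,d-k)$, on either side of $d/2$, into $O(L^3)$ pieces. Singletons are allowed. Every subinterval of a piece also satisfies the hypothesis.

Fix a piece and a number $a=2^i\gamma\le\pi/4$, with $i\ge0$. Let $k_1<\dots<k_n$ be the points of $K$ in this piece with $a\le s_k<2a$ and $s_k\le\pi/4$. The corresponding sides of (16) lie in $[0,9a^2]$ and have length $\sin(2s_k)\sin(2\gamma)\ge a\gamma$. Let $z_k$ be their midpoints.

Take independent uniform signs $g_s$, $s\le n/2$. For each outcome there is a profile with

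$$\theta_{k_{2s}}=z_{k_{2s}}+g_sa\gamma/2,\qquad\theta_{k_{2s-1}}=z_{k_{2s-1}}-g_sa\gamma/2,$$

whose values at all the points $k_1,\dots,k_n$ are at most $9a^2$. By Lemma 5, any law with this profile has $\eta(k_1,k_n)\le Ca^2$. The expected value of $\sum_sg_s(\theta_{k_{2s}}-\theta_{k_{2s-1}})$ is $\lfloor n/2\rfloor a\gamma$. So (13) gives

$$n\le CL^{11/2}a/\gamma.$$

Sum over $a$, which gives a geometric series, and then over the pieces. The levels above $\pi/4$ are handled by the symmetry $\theta\mapsto1-\theta$. This proves (15).

Now (14) gives (8) for $1/d\le\varepsilon\le1$. For $\varepsilon<1/d$, subdividing the balls of radius $1/d$ adds at most $d\log\lceil1/(d\varepsilon)\rceil\le1/\varepsilon$ to the entropy. For $\varepsilon>1$, one ball suffices. ∎

### C. Proof of Theorem 2

The lower bounds follow from Theorem 1, so it remains to bound $r_T^{\rm seq}(\mathcal E_d)$. Write (8) as $H(\varepsilon)\le A/\varepsilon$, where $A=CL^{23/2}\ge L$.

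Both predictors below are Bayesian mixtures over countably many vectors in $[0,1]^d$. Such a mixture needs no knowledge of future features. Its loss exceeds the loss of any component by at most the negative logarithm of that component's prior weight.

*The case $d\le T^{1/3}$.* Cover $\Phi_d$ by at most $e^d$ cubes of radius $A/d$. As in [16], we use a grid that is uniform in the angle. Let $\delta=\pi/(4\lceil\sqrt{T/d}\rceil)$, and take all multiples of $\delta$ in $[0,\pi/2]$. Intersect each cube with $[0,\pi/2]^d$ and enlarge it to a box whose corners are grid points. Each side then has at most

$$\frac{2A}{d\delta}+3\le CA\sqrt{T/d^3}$$

grid points. Mix uniformly over the grid points of all the boxes, mapped to probabilities by $\sin^2$.

Fix the data and a comparator $\theta$, and take a box containing its angle vector. Suppose that degree $k$ occurs $T_k>0$ times, with a fraction $\sin^2\hat\phi_k$ of positive labels. If $\hat\phi_k$ is outside the $k$th side of the box, then the nearer endpoint has likelihood at least that of $\theta_k$, by unimodality.

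Otherwise round $\hat\phi_k$ toward $\pi/4$ to a grid point $\phi'$, which lies in that side. The divergence between two Bernoulli laws is at most their $\chi^2$ distance. So if $\phi'\ne\hat\phi_k$, the additional loss is at most

$$T_k\frac{(\sin^2\phi'-\sin^2\hat\phi_k)^2}{\sin^2\phi'\cos^2\phi'}\le4T_k\delta^2.$$

The regret is therefore at most $d+d\log(CA\sqrt{T/d^3})+4T\delta^2$. Since $T\delta^2\le d$, this proves (5).

*The case $d\ge T^{1/3}$.* Here the entropy bound must be used at all scales, as in [4], [14]. We do so with a single mixture, using the unbiased random choice of scale from [21].

Put $\varepsilon=(A/(TL))^{1/3}$. If $\varepsilon>1$, then $T\le CT^{1/3}L^8$ and predicting $1/2$ suffices. Otherwise $1/d\le\varepsilon\le1$. For $j\ge0$, take a net of $\Phi_d$ with radius $2^{-j}\varepsilon$ and logarithmic size at most $2^jA/\varepsilon$.

The prior draws $j\ge1$ with probability $p_j=(2^{3/2}-1)2^{-3j/2}$. It then draws three points $\phi^0,\phi^{j-1},\phi^j$ independently and uniformly from the corresponding nets, and forms

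$$\psi^j=\phi^0+\frac{\phi^j-\phi^{j-1}}{p_j}.\tag{17}$$

At degree $k$, this component gives the labels $1$ and $-1$ the probabilities

$$\frac{\sin^2\psi^j_k+\varepsilon^2}{1+2\varepsilon^2}\qquad\text{and}\qquad\frac{\cos^2\psi^j_k+\varepsilon^2}{1+2\varepsilon^2}.$$

Fix the data, and let $\hat\theta$ maximize the likelihood over $\mathcal E_d$. Let $\hat P_t>0$ be the probability it assigns to $y_t$. Moving $\hat\theta$ toward the constant profile $1/2$ cannot increase the likelihood. Differentiating in that direction gives

$$\sum_t1/\hat P_t\le2T.\tag{18}$$

Let $\phi$ be the angle vector of $\hat\theta$. In (17) use the net points nearest to $\phi$, and put $\xi^j=\psi^j-\phi$. Telescoping, together with $\|\xi^j\|_\infty\le\varepsilon+3\cdot2^{-j}\varepsilon/p_j$, gives

$$\sum_jp_j\xi^j=0,\qquad\sum_jp_j\|\xi^j\|_\infty^2\le C\varepsilon^2.\tag{19}$$

The negative logarithm of the prior weight of $\psi^j$ is at most $\log(1/p_j)+3\cdot2^jA/\varepsilon$. Its average under $(p_j)$ is at most $CA/\varepsilon$.

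For $0<x\le\pi/2$ and every real $\xi$, we have

$$\log\frac{\sin^2x}{\sin^2(x+\xi)+\varepsilon^2}\le-2\xi\cot x+\frac{CL\,\xi^2}{\sin^2x}.\tag{20}$$

If $|\xi|\le\frac12\sin x$, this follows from Taylor's formula for $-2\log\sin$, whose second derivative is $2/\sin^2$. Otherwise $4\xi^2/\sin^2x>1$. In that case the left side is at most $2\log(1/\varepsilon)\le2L$, and $2|\xi|\cot x\le4\xi^2/\sin^2x$, so (20) holds again.

Apply (20) in each round. For negative labels, replace the angle by its complement and $\xi$ by $-\xi$. Then average over $j$. The linear terms cancel by (19), and (18) controls the quadratic terms. The regret is at most

$$CA/\varepsilon+2T\varepsilon^2+CL\varepsilon^2\sum_t1/\hat P_t\le CT^{1/3}A^{2/3}L^{1/3}\le CT^{1/3}L^8.$$

This proves (6). ∎

### D. Proof of Theorem 4

*Upper bound.* Fix a label. In the pure case, the indicator that a set of items produces this label is a product $\chi=\chi_1\cdots\chi_{m-1}$ of halfspace indicators. With $Z=X\cup Y$, the numerator of (10) is

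$$\sum_{i=1}^{m-1}\big(\chi_i(Z\cup\{p\})-\chi_i(Z)\big)\prod_{j<i}\chi_j(Z\cup\{p\})\prod_{j>i}\chi_j(Z).$$

For the $i$th term, run the proof of (11) with the scalar weights that define $\chi_i$. The other factors add $m-2$ threshold relations between $X$ and $Y$, which Lemma 3 allows. Hence (9) holds for the probabilities of this label, with a constant $C_m$. The dyadic decomposition then gives (7), again with a constant $C_m$.

Pairing consecutive points of a shattered set as before, but now in the probability scale, gives $\operatorname{fat}(\gamma)\le C_mL^{11/2}/\gamma$. Apply (14) to each label, and subdivide if $\varepsilon<1/d$. We find that $\mathcal E_{d,m}$ has a sup-norm $\varepsilon$-net, with centers in the class, of logarithmic size at most $C_mL^{15/2}/\varepsilon$.

Replace each probability $q$ of a center by $(q+\varepsilon)/(1+m\varepsilon)$, and mix uniformly. The regret is at most $C_mL^{15/2}/\varepsilon+mT\varepsilon$. Take $\varepsilon=L^{15/4}/\sqrt T$. If this exceeds one, predicting the uniform distribution suffices.

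*Lower bound.* For $T<16$ the bound $\log2$ suffices, so let $n=\lfloor\sqrt T/2\rfloor\ge2$. Draw independent uniform bits $\zeta_n,\dots,\zeta_{2n-1}$. Let the first three coordinates of a weight vector be

- $(1,0,-1)$ with probability $1-1/n$;
- $(-j,\frac12,j)$ with probability $\zeta_j/n^2$, for $n\le j<2n$;
- $(-2n,\frac12,2n)$ with the remaining probability.

Any further coordinates equal $-1$. Call the last two kinds of vectors jumps. Multiply all weights by $\lambda\to\infty$, so that the softmax selects the largest coordinate.

Consider a degree $k$ with $n<k\le2n$. With no jump, the label is $1$. With $s\ge2$ jumps, the third coordinate is at least $s$ and the label is $3$. With exactly one jump, the label is $2$ if and only if its size is $j=k-1$. Hence label $2$ has probability

$$\frac k{n^2}\Big(1-\frac1n\Big)^{k-1}\zeta_{k-1}\ge\frac{\zeta_{k-1}}{16n}.$$

Use each of these $n$ degrees $n$ times, and record for each whether label $2$ occurs. It never occurs if $\zeta_{k-1}=0$. It occurs with probability at least $1-e^{-1/16}$ if $\zeta_{k-1}=1$. These are $n$ independent binary channels, so the mutual information is at least $cn$. ∎

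## V. Conclusion and Further Extensions

Exchangeable weights make the label probability a function of the degree, and they also restrict that function severely. Up to logarithmic factors, the resulting class is as easy to learn as a monotone one. Its regret has leading term $(d/2)\log(T/d^3)$ until $d$ approaches $T^{1/3}$, and after that it depends on $d$ only through logarithms. At this precision, dependence among the weights, an unknown link and adversarial features cost nothing. A third label raises the exponent from $1/3$ to $1/2$.

Several questions remain. We do not know the correct power of $\log d$ in (6), or whether the error term in (5) is $O(d)$. Our predictors are mixtures over nets, and we have no polynomial time implementation of them. Finally, it would be natural to allow several types of friends, with exchangeability only within each type.
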